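# On the Limits of Gradient Cancellation in Bayesian Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian averaging has been proposed as a defence against gradient-based adversarial attacks. Bortolussi et al. proved that, when the data lie on a linear subspace, the expected gradient of an infinitely-wide Bayesian Neural Network (BNN) has no component orthogonal to the data. They suggested that approximate flatness should give approximate cancellation. In this paper we determine how flat the data must be. For every prior with a mean-square continuous gradient, we construct $m$-dimensional manifolds, arbitrarily close to a subspace in $C^{m/2+1}$, on which nothing cancels in the large-data limit. The exponent is optimal. For infinitely-wide ReLU networks of any depth, we prove that the size of the expected orthogonal gradient is comparable, at every data point, to the distance of the manifold from a subspace in the Sobolev space $H^{(m+3)/2}$, capped at one. With $N$ noisy samples from a manifold within $\eta$ of a subspace in $C^k$, $k<(m+3)/2$, its worst-case order is $\min\{1,\eta N^{1/2-k/(m+3)}\}$. Finally, we show that an arbitrarily small $C^k$ perturbation of a robustly learned classification problem lets one gradient step, of any prescribed small size, fool the exact large-data posterior at every data point.

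## I. Introduction

Accurate neural networks can be led to wrong predictions by very small changes of their input [1]. Such changes are usually found by following a gradient, as in the Fast Gradient Sign Method (FGSM) [2]. When the data lie on a low-dimensional manifold, fitting them leaves the gradient orthogonal to the manifold free, and an attacker can exploit it.

Bortolussi et al. [3] showed how Bayesian inference can remove this gradient. If the data manifold is a linear subspace, the orthogonal gradients of the networks in the posterior of an infinitely-wide BNN average exactly to zero. Since data are never exactly flat, the value of this result depends on its stability. Remark 2 of [3] suggests that, for many kernels, cancellation should hold approximately whenever the orthogonal direction changes little near the test point.

In this paper we show that this condition is insufficient under every differentiable prior, and for ReLU networks we find the condition that replaces it. The obstruction is a small ripple $a\cos(\xi\cdot t)$ in the manifold. It adds to the labels a signal at frequency $\xi$ whose amplitude is $a$ times the orthogonal derivative. On an $m$-dimensional manifold, a prior with $\beta$ derivatives attributes only an amplitude of order $|\xi|^{-m/2-\beta}$ to variation along the manifold. If $a$ is much larger than this, the posterior learns the orthogonal derivative. All sampled networks then agree on it, and averaging has no effect.

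The contributions of this paper are the following:

- A proof that, for every prior with $\beta\ge1$ derivatives in mean square, cancellation fails completely on manifolds arbitrarily $C^k$-close to a subspace, whenever $k\le m/2+1$ or $k<m/2+\beta$. This covers finite widths and non-Gaussian priors, and the exponents cannot be increased (Section III).
- Matching upper and lower bounds on the expected orthogonal gradient of infinitely-wide ReLU networks. They hold for each manifold in the large-data limit, and in the worst case for each sample size (Section IV).
- A classification problem on an almost flat manifold where FGSM succeeds against the exact posterior at every data point (Section V).

Section II introduces the setting, and Section VI discusses what the results do and do not imply.

### A. Related Work

Gradient cancellation was proposed by Carbone et al. [4] and proved for linear subspaces in [3]. Izmailov et al. [5] showed that the posterior coincides with the prior along directions in which the data do not vary. Feng et al. [6] attacked trained BNNs successfully and disputed the experiments of [3], [4], while leaving their theory uncontested. We know of no earlier quantitative answer to how far the subspace assumption can be relaxed.

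That directions of small variance can cause adversarial examples is an idea of Tanay and Griffin [7], related to the non-robust features of [8]. He, Tsai and Ward [9] studied the normal derivatives of networks trained near a subspace. Closer to our work, Liu, He and Tsai [10] showed that small curvature can make the normal coefficient of unregularised linear regression large. A nonparametric prior can also explain the labels by variation along the manifold, and our thresholds come from the competition between the two explanations.

The ripple mechanism has a precedent in partial differential equations. A condition imposed on an oscillating boundary can force an additional condition in the limit, as for fluids on rough walls [11] and in Babuška-type paradoxes for plates [12], [13], [14]. The critical exponents found there, $3/2$ for $H^2$ in [12] and $5/2$ for $H^3$ in [14], are trace exponents, as is our $(m+3)/2$. Those works study limits of boundary value problems. We treat arbitrary priors, estimate each individual manifold from both sides, and allow finite noisy samples.

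The link between ReLU kernels and Sobolev spaces is known [15], [16], [17]. We prove the version that we need, on a ball and with biases in every layer. Our Sobolev estimates use a dyadic technique of Meyer [18].

## II. Background

Write $x=(t,z)\in\mathbb R^m\times\mathbb R^p$, where $m,p\ge1$ and $d=m+p$. The ambient space $X$ is the closed ball of radius $2$ in $\mathbb R^d$. Let $Q$ be a finite union of disjoint closed balls inside the unit ball of $\mathbb R^m$. We call $h\in C^1(\mathbb R^m;\mathbb R^p)$ *admissible* if $|h|\le1$ and $\|Dh\|\le1$, and consider the data manifold
$$\mathcal M=\mathcal M_h=\{(t,h(t)):t\in Q\}.$$
The setting of [3] corresponds to $h$ being linear on $Q$. We write $\nabla^\perp$ for the projection of the gradient onto the normal space of $\mathcal M$.

For real $k\ge1$, $C^k$ denotes the usual space, or the Hölder space if $k$ is not an integer. It is normed so that $\|h\|_{C^k}\le1$ implies admissibility. Constants in $\lesssim$ and $\asymp$ may depend on $d$, $Q$, $k$, the prior and the noise level. They never depend on $h$, $x$, $N$, $\eta$ or the attack strength.

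### A. Bayesian Neural Networks

A prior is the law $P$ of a random continuous function $f$ on $X$. We write $\|Z\|_P=(\mathbb E|Z|^2)^{1/2}$. As in [3], derivatives are taken in mean square.

**Definition 1.** A prior has *smoothness* $\beta\ge1$ if $x\mapsto f(x)$ is a $C^\beta$ map from $X$ to $L^2(P)$.

Every finite ReLU network with independent Gaussian weights and biases has smoothness $1$. Indeed, its Lipschitz constant is square integrable and it is almost surely $C^1$ near any fixed input, so dominated convergence applies. With tanh or sigmoid activations it has every smoothness.

The dataset $D_N$ consists of $N$ inputs $x_i=(t_i,h(t_i))$, with $t_i$ independent and uniform on $Q$, and their labels. In regression, $y_i$ is $f(x_i)$ plus independent Gaussian noise of variance $\sigma^2>0$. In classification, $y_i=\pm1$ with probability $(1+e^{\mp f(x_i)})^{-1}$. Let $\langle\cdot\rangle_{D_N}$ be the posterior expectation, and $\langle\cdot\rangle_{\mathcal M}$ the conditional expectation given $f|_{\mathcal M}$. For $x\in\mathcal M$ we study
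$$\Gamma_N(x)=\big\|\langle\nabla^\perp f(x)\rangle_{D_N}\big\|_P,\qquad \Gamma(x)=\big\|\langle\nabla^\perp f(x)\rangle_{\mathcal M}\big\|_P .$$
Both vanish in the setting of [3]. Both are at most $\|\nabla^\perp f(x)\|_P$, which is the size of the orthogonal gradient of a single posterior sample.

**Lemma 1.** *In regression and in classification, $\langle Z\rangle_{D_N}\to\langle Z\rangle_{\mathcal M}$ almost surely and in $L^2$ for every square integrable function $Z$ of $f$. Moreover, $\Gamma_N(x)$ increases to $\Gamma(x)$.*

*Proof.* Average the labels whose inputs are within distance $r$ of $x\in\mathcal M$, and let $N\to\infty$ and then $r\to0$. The limit is $f(x)$ or $\tanh(f(x)/2)$, so the infinite dataset determines $f|_{\mathcal M}$. Given $f|_{\mathcal M}$, the data are independent of $f$. Both claims follow from martingale convergence and Jensen's inequality. ∎

### B. Infinitely-Wide Neural Networks

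Take a fully connected ReLU network with $L\ge1$ hidden layers and independent centred Gaussian parameters. The weights have variance $\sigma_w^2>0$ divided by the fan-in, and the biases have variance $\sigma_b^2>0$. Its infinite-width limit, which we call the *ReLU prior*, is the centred Gaussian Process (GP) with kernel $K=K_L$ given by [19], [20]
$$K_0=\sigma_b^2+\frac{\sigma_w^2}{d}\,x\cdot x',\qquad K_{\ell+1}=\sigma_b^2+\frac w\pi\sqrt{q_\ell q_\ell'}\,\big(\sin\theta_\ell+(\pi-\theta_\ell)\cos\theta_\ell\big).\tag{1}$$
Here $w=\sigma_w^2/2$, $q_\ell=K_\ell(x,x)$, $q'_\ell=K_\ell(x',x')$, and $\cos\theta_\ell=K_\ell(x,x')/\sqrt{q_\ell q_\ell'}$.

We recall some facts about a centred GP of smoothness $1$ [21], [22]. Let $\mathcal H$ be its reproducing kernel Hilbert space on $X$. Let $\Pi$ be the orthogonal projection onto the closed span of $\{K(x,\cdot):x\in\mathcal M\}$, and set
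$$\|u\|_{\mathcal M}=\inf\{\|F\|_{\mathcal H}:F=u\text{ on }\mathcal M\}.$$
Under the isometry $K(x,\cdot)\mapsto f(x)$, the projection $\Pi$ becomes $\langle\cdot\rangle_{\mathcal M}$, and $\kappa_{x,v}=v\cdot\nabla_xK(x,\cdot)$ becomes $\partial_vf(x)$. Hence
$$\|\langle\partial_vf(x)\rangle_{\mathcal M}\|_P=\|\Pi\kappa_{x,v}\|_{\mathcal H}=\|\kappa_{x,v}\|_{\mathcal M}=\sup_{\|F\|_{\mathcal H}\le1}|\partial_v(\Pi F)(x)|.\tag{2}$$
The function $\Pi F$ is the posterior mean given the values of $F$ on $\mathcal M$. Thus, for a GP, $\Gamma$ also measures the worst case over deterministic targets of unit norm.

### C. Sobolev Spaces

The spaces $H^s(X)$ and $H^s(Q)$ carry the infimum norm over extensions. Let $\Delta_j$, $j\ge0$, be the Littlewood–Paley blocks and $S_j=\sum_{i\le j}\Delta_i$ [23]. For $U\in H^s$ we have
$$\|\partial^\alpha\Delta_jU\|_{L^2}\lesssim c_j2^{j(|\alpha|-s)},\qquad\|c\|_{\ell^2}\lesssim\|U\|_{H^s}.\tag{3}$$
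For bounded $U$ with Lipschitz constant $\Lambda$ we have
$$\|U-S_jU\|_\infty\lesssim\Lambda2^{-j},\qquad\|\partial^\alpha S_jU\|_\infty\lesssim\Lambda2^{j(|\alpha|-1)}\quad(|\alpha|\ge1).\tag{4}$$
The following converse of (3) is standard [18].

**Lemma 2.** *Let $n>s>0$ with $n$ an integer. If $\|\partial^\alpha u_j\|_{L^2}\le c_j2^{j(|\alpha|-s)}$ for all $j\ge0$ and $|\alpha|\le n$, then $\|\sum_ju_j\|_{H^s}\lesssim\|c\|_{\ell^2}$.*

*Proof.* We have $2^{is}\|\Delta_iu_j\|_{L^2}\lesssim c_j\min\{2^{(i-j)s},2^{(j-i)(n-s)}\}$. Sum over $j$ and apply Young's inequality. ∎

## III. Failure of Bayesian Averaging on Almost Flat Manifolds

We start with a result that assumes nothing about the prior except its smoothness.

**Theorem 1.** *Let the prior have smoothness $\beta\ge1$, and let $k\ge1$ satisfy $k\le m/2+1$ or $k<m/2+\beta$.*

*(a) For every $\eta\in(0,1)$ there is a $C^\infty$ function $h$ with $\|h\|_{C^k}\le\eta$ such that*
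$$\sup_{x\in\mathcal M_h}\big\|\nabla f(x)-\langle\nabla f(x)\rangle_{\mathcal M_h}\big\|_P\le\eta.\tag{5}$$

*(b) Let $\mathcal B$ be the open unit ball in the $C^k$ closure of the smooth functions with bounded derivatives. For all $h$ in a dense $G_\delta$ subset of $\mathcal B$ and every $x\in\mathcal M_h$, almost surely $\langle\nabla f(x)\rangle_{\mathcal M_h}=\nabla f(x)$. In particular, $\Gamma(x)=\|\nabla^\perp f(x)\|_P$.*

*Proof.* Fix $h^0\in\mathcal B$ with all derivatives bounded. We find a smooth $h$, as close to $h^0$ as we wish, such that (5) holds on a neighbourhood of $h$. Taking $h^0=0$ gives (a). Taking $\eta=1/n$ and applying Baire's theorem gives (b).

Let $\rho$ be the modulus of continuity of $x\mapsto\nabla f(x)$ in $L^2(P)$. Put $g(t)=f(t,h^0(t))$ and $G_j(t)=\partial_{z_j}f(t,h^0(t))$. For small $r>0$, choose finitely many centres $u$ such that each ball $B(u,r)$ lies in $Q$ and the balls $B(u,2r)$ cover $Q$. Let $\psi_u\ge0$ be smooth, supported in $B(u,r)$, with integral one. For $|\xi|\ge1$ and $j=1,\dots,p$, set
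$$h_j(t)=h^0_j(t)+a\cos(j\xi\cdot t),\qquad a=c|\xi|^{-k}.$$
Then $\|h-h^0\|_{C^k}\lesssim c$ uniformly in $\xi$, and we fix $c>0$ as small as required. The random variables
$$T_{u,j}=\frac2a\int f(t,h(t))\cos(j\xi\cdot t)\,\psi_u(t)\,dt$$
are functions of $f|_{\mathcal M_h}$. We show that they recover $G_j(u)$.

Suppose $|\xi|$ is so large that $a\sqrt p\le r/2$. For $t\in B(u,r)$, Taylor's formula in $L^2(P)$ gives
$$f(t,h(t))=g(t)+a\sum_{l=1}^pG_l(u)\cos(l\xi\cdot t)+O\big(a\rho(4r)\big).$$
By the Riemann–Lebesgue lemma, $2\int\cos(l\xi\cdot t)\cos(j\xi\cdot t)\psi_u\,dt\to\delta_{lj}$ as $|\xi|\to\infty$. Therefore
$$\|T_{u,j}-G_j(u)\|_P\le\frac2a\big\|\widehat{g\psi_u}(j\xi)\big\|_P+C\rho(4r)+o(1),\tag{6}$$
with $C$ independent of $r$.

It remains to choose $\xi$. Each $g\psi_u$ is a compactly supported $C^\beta$ function with values in $L^2(P)$. It therefore belongs to $H^\gamma$ for $\gamma=1$ and for every $\gamma<\beta$. Choose such a $\gamma$ with $k\le m/2+\gamma$. The function $W(\xi)=\sum_{u,j}\|\widehat{g\psi_u}(j\xi)\|_P^2$ satisfies
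$$\int|\xi|^{2\gamma}W(\xi)\,d\xi<\infty,\qquad\text{whereas}\qquad\int_{|\xi|>1}|\xi|^{-m}d\xi=\infty.$$
Hence $|\xi|^{m+2\gamma}W(\xi)\to0$ along some sequence with $|\xi|\to\infty$. Along it, the first term of (6) tends to zero.

Choose first $r$ and then $\xi$, so that $\rho(4r)$ and the right side of (6) are as small as we wish. Keep $a$ and $\xi$ fixed, and replace $h$ by any $h'\in\mathcal B$ uniformly close to it. The variables $T_{u,j}$ change arbitrarily little in $L^2(P)$. Every $x\in\mathcal M_{h'}$ is within $4r$ of some $(u,h^0(u))$, and then $\|\partial_{z_j}f(x)-G_j(u)\|_P\le\rho(4r)$. Thus $\nabla_zf(x)$ is approximated, uniformly in $x$, by functions of $f|_{\mathcal M_{h'}}$.

The same is true of $\nabla_tf(x)$, because $\nabla_tf+(Dh')^\top\nabla_zf$ is the gradient of $t\mapsto f(t,h'(t))$. The conditional expectation is the best such approximation, and (5) follows. ∎

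For $m\ge2$ we may take $k=2$. Thus no prior obtains any cancellation from smallness of the height, slope and curvature of the manifold alone. For tanh networks and for GPs with smooth kernels, no finite number of derivatives suffices.

### A. Optimality of the Exponent

We need an extension lemma whose constant is uniform over admissible graphs. Far more general extension theorems can be found in [24].

**Lemma 3.** *Let $h$ be admissible and $\tau>m/2$. For every $g\in H^\tau(\mathbb R^m)$ there is $U$ with $U(t,h(t))=g(t)$ and $\|U\|_{H^{\tau+p/2}(\mathbb R^d)}\lesssim\|g\|_{H^\tau}$.*

*Proof.* By (4), $2^j|h-S_jh|\le C_0$. Take $\chi\in C_c^\infty(\mathbb R^p)$ equal to one on the ball of radius $C_0$, and put
$$U(t,z)=\sum_{j\ge0}\Delta_jg(t)\,\chi\big(2^j(z-S_jh(t))\big).$$
The series converges uniformly and equals $g$ on the graph. By (4), the derivatives of order $\alpha$ of the second factor are $O(2^{j|\alpha|})$. For each $t$, that factor is supported in a set of volume $O(2^{-jp})$. The bound follows from (3) and Lemma 2. ∎

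**Proposition 1.** *For all $\beta\ge1$ and $k>m/2+\beta$ there is a prior of smoothness $\beta$ for which $\|\nabla^\perp f(x)\|_P$ is a positive constant and $\sup_{x\in\mathcal M_h}\Gamma(x)\to0$ as $\|h\|_{C^k}\to0$.*

*Proof.* Take an isotropic Matérn GP with parameter $\nu\in(\beta,k-m/2)$. It has smoothness $\beta$, and $\mathcal H=H^{d/2+\nu}(X)$ with equivalent norms [22].

For $x=(t,0)$ and $v=(0,e_j)$, the function $\kappa_{x,v}$ is odd in the coordinate $z_j$. It is therefore a limit in $\mathcal H$ of functions $z_j\phi$ with $\phi$ smooth. By Lemma 3, $z_j$ agrees on $\mathcal M_h$ with a function of norm $O(\|h\|_{H^{m/2+\nu}(Q)})$. Hence $\|z_j\phi\|_{\mathcal M_h}\le C_\phi\|h\|_{C^k}$, and so $\|\kappa_{x,v}\|_{\mathcal M_h}\to0$.

The map $(x,v)\mapsto\kappa_{x,v}$ is continuous into $\mathcal H$, so by compactness the convergence is uniform in $t\in Q$. The points and normal spaces of $\mathcal M_h$ converge uniformly to those of $\mathcal M_0$, and (2) concludes the proof. ∎

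## IV. Orthogonal Gradients of Infinitely-Wide ReLU Networks

From now on we use the ReLU prior and set
$$s=\frac{d+3}2,\qquad\tau=s-\frac p2=\frac{m+3}2.$$
Our aim is to compute $\Gamma(x)$ up to constants for every admissible $h$. We first describe the kernel.

### A. Structure of the Kernel

Write $x'=x+r\omega$ with $r\ge0$ and $|\omega|=1$. Let $\mathcal R_j$ be the class of functions $r^j\phi(x,r,\omega)$ with $\phi$ smooth on $\mathbb R^d\times[0,\infty)\times S^{d-1}$. In the variables $x$ and $u=x'-x$, any $b\in\mathcal R_j$ satisfies, on bounded sets,
$$|\partial_x^\gamma\partial_u^\alpha b|\lesssim|u|^{j-|\alpha|}.\tag{7}$$

**Lemma 4.** *There are constants $a_L,\lambda_L>0$ such that $K-a_L-\lambda_L\,x\cdot x'\in\mathcal R_3$. Moreover,*
$$\kappa_{x,v}(x')=B(x,x')\,v\cdot(x'-x)+E(x,x')\,v\cdot x,\tag{8}$$
*where $B>0$, $B-\lambda_L\in\mathcal R_1$ and $E-\lambda_L\in\mathcal R_2$.*

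*Proof.* First, $0<\theta_\ell<\pi$ whenever $x\ne x'$. For $\ell=0$ this holds because $\sigma_b>0$. It passes to $\ell+1$ because $\sin\theta+(\pi-\theta)\cos\theta\in[0,\pi)$ for $\theta\in(0,\pi]$, which makes the Gram matrix of $K_{\ell+1}$ at $x,x'$ positive definite.

Suppose that $K_\ell-a_\ell-\lambda_\ell\,x\cdot x'\in\mathcal R_3$, as is true for $\ell=0$. Modulo $\mathcal R_3$,
$$q_\ell q_\ell'-K_\ell^2=r^2\big[a_\ell\lambda_\ell+\lambda_\ell^2\big(|x|^2-(x\cdot\omega)^2\big)\big],$$
and the bracket is positive. Taking a square root and an arcsine near $r=0$, and using the first paragraph for $r>0$, we obtain $\theta_\ell\in\mathcal R_1$. Equation (1) can be written as
$$K_{\ell+1}=\sigma_b^2+wK_\ell+\frac w\pi\sqrt{q_\ell q_\ell'}\,(\sin\theta_\ell-\theta_\ell\cos\theta_\ell).$$
The last term belongs to $\mathcal R_3$. The first claim follows by induction, with $\lambda_{\ell+1}=w\lambda_\ell$.

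Differentiating (1) gives $\nabla_xK_\ell=B_\ell(x'-x)+E_\ell x$, where $B_0=E_0=\lambda_0$ and
$$B_{\ell+1}=w\Big(1-\frac{\theta_\ell}\pi\Big)B_\ell,\qquad E_{\ell+1}=w\Big(1-\frac{\theta_\ell}\pi\Big)E_\ell+\frac{w\lambda_\ell}\pi\sqrt{\frac{q_\ell'}{q_\ell}}\,\sin\theta_\ell.$$
The claims about $B$ follow at once. The claim about $E$ follows by induction, since $\sqrt{q_\ell'/q_\ell}\,\sin\theta_\ell-\theta_\ell\in\mathcal R_2$. ∎

**Lemma 5.** *$\mathcal H=H^s(X)$, with equivalent norms.*

*Proof.* Let $\chi\in C_c^\infty(\mathbb R^d)$ equal one on $X$, and put $K^\chi(x,x')=\chi(x)\chi(x')K(x,x')$. By Lemma 4 and (7), $K^\chi(x,x+u)$ is the sum of a smooth function and of pieces supported where $|u|\asymp2^{-i}$, $i\ge0$. For every $n$, the Fourier transform of the $i$-th piece in $(x,u)$ is
$$O\big(2^{-i(d+3)}(1+|\zeta|)^{-n}(1+2^{-i}|\xi|)^{-n}\big).$$
The whole transform is thus $O((1+|\zeta|)^{-n}(1+|\xi|)^{-2s})$. For a test function $\phi$ we get
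$$\iint K^\chi(x,x')\phi(x)\phi(x')\,dx\,dx'\lesssim\iint\frac{|\hat\phi(\xi)|\,|\hat\phi(\xi-\zeta)|}{(1+|\zeta|)^n(1+|\xi|)^{2s}}\,d\xi\,d\zeta\lesssim\|\phi\|_{H^{-s}}^2.$$
The last step uses $1+|\xi-\zeta|\le(1+|\xi|)(1+|\zeta|)$ and Cauchy–Schwarz. Any $F\in\mathcal H$ extends with the same norm to the Hilbert space of $K$ on $\mathbb R^d$, and then $|\int\chi F\phi|\lesssim\|F\|_{\mathcal H}\|\phi\|_{H^{-s}}$. Hence $\|F\|_{H^s(X)}\lesssim\|F\|_{\mathcal H}$.

For the converse, write $u_+=(u+|u|)/2$. Since $u$ and $|u'|$ are uncorrelated for centred jointly Gaussian $u,u'$, the kernel $K_{\ell+1}-(w/2)K_\ell$ is positive semidefinite. It therefore suffices to treat $L=1$. Polar coordinates for the weights give
$$K_1(x,x')=\sigma_b^2+\int_{S^{d-1}}\int_{\mathbb R}(\omega\cdot x-b)_+(\omega\cdot x'-b)_+\,\varpi(b)\,db\,d\omega,$$
with $\varpi$ continuous and positive. For a Schwartz function $F$, Fourier inversion gives $F(x)=\int F_\omega(\omega\cdot x)\,d\omega$, where
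$$F_\omega(u)=\frac1{2(2\pi)^d}\int_{\mathbb R}\hat F(\lambda\omega)|\lambda|^{d-1}e^{i\lambda u}\,d\lambda.$$
By Plancherel's theorem, $\int\|F_\omega\|_{H^2(\mathbb R)}^2d\omega\lesssim\|F\|_{H^s}^2$. Let $\chi_1\in C_c^\infty(\mathbb R)$ equal one on $[-2,2]$. On $X$ we have
$$F(x)=\iint(\chi_1F_\omega)''(b)\,(\omega\cdot x-b)_+\,db\,d\omega.$$
Thus $\|F\|_{\mathcal H}^2\le\iint|(\chi_1F_\omega)''|^2/\varpi\lesssim\|F\|_{H^s}^2$, and we conclude by density. ∎

Since $s=d/2+3/2$, Sobolev embedding gives
$$\|F\|_{C^{3/2}(X)}\lesssim\|F\|_{\mathcal H}.\tag{9}$$
By duality the ReLU prior has smoothness $3/2$, so Theorem 1 applies for every $k<\tau$.

**Lemma 6.** *The following bounds hold uniformly in $x\in X$. If $b\in\mathcal R_2$, then $\|b(x,\cdot)\|_{H^s(X)}\lesssim1$. If $b\in\mathcal R_1$ and $U\in H^s(\mathbb R^d)$ vanishes at $x$, then $\|b(x,\cdot)U\|_{H^s(X)}\lesssim\|U\|_{H^s}$.*

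*Proof.* Let $b\in\mathcal R_l$ and cut it off outside $X$. By (7), $b=\sum_{j\ge0}b_j$, where $b_j$ is supported within $O(2^{-j})$ of $x$ and $\|\partial^\alpha b_j\|_\infty\lesssim2^{j(|\alpha|-l)}$. For $l=2$ this gives $\|\partial^\alpha b_j\|_{L^2}\lesssim2^{-j/2}2^{j(|\alpha|-s)}$, and Lemma 2 applies.

For $l=1$, let $\|U\|_{H^s}=1$ and write
$$bU=\sum_jb_j\,S_jU+\sum_i\Big(\sum_{j<i}b_j\Big)\Delta_iU.$$
The function $U$ is Lipschitz and vanishes at $x$. By (4), $|\partial^\alpha S_jU|\lesssim2^{j(|\alpha|-1)}$ on the support of $b_j$, including for $\alpha=0$. The terms of the first sum therefore obey the bounds of the case $l=2$. In the second sum, $\|\partial^\alpha\sum_{j<i}b_j\|_\infty\lesssim2^{i|\alpha|}$, so (3) and Lemma 2 apply. ∎

### B. A Two-Sided Bound in the Large-Data Limit

The next result shows that the expected derivative in direction $v$ is comparable to the cost of representing the coordinate $\ell_v(x')=v\cdot x'$ on the data.

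**Proposition 2.** *For every compact set $\mathcal M\subset X$, every $x\in\mathcal M$ and every $v\in\mathbb R^d$,*
$$\|\langle\partial_vf(x)\rangle_{\mathcal M}\|_P\asymp\|\ell_v\|_{\mathcal M},$$
*with constants independent of $\mathcal M$.*

*Proof.* Both $B-\lambda_L$ and $1/B-1/\lambda_L$ belong to $\mathcal R_1$. By Lemmas 5 and 6, $\|B(x,\cdot)u\|_{\mathcal M}\asymp\|u\|_{\mathcal M}$ whenever $u(x)=0$. The same lemmas bound $E(x,\cdot)$ and the constant function $1$ in $\mathcal H$. Taking $u=\ell_v-v\cdot x$ in (8), we obtain
$$\|\kappa_{x,v}\|_{\mathcal M}+|v\cdot x|\asymp\|\ell_v\|_{\mathcal M}+|v\cdot x|.$$
Now $\kappa_{x,v}(x)=\lambda_L\,v\cdot x$ and $\ell_v(x)=v\cdot x$. By (9), the term $|v\cdot x|$ can be absorbed on each side. Equation (2) concludes the proof. ∎

In particular, the expected derivative vanishes for all targets if and only if $\mathcal M\subset v^\perp$. Exact cancellation at a single point therefore forces the whole manifold into a linear subspace of its own dimension. The assumption of [3] is necessary, and even affine subspaces that miss the origin fail it.

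To estimate $\|\ell_v\|_{\mathcal M}$ from below we need a converse of Lemma 3.

**Lemma 7.** *There is $c_0>0$ with the following property. If $G\in H^s(\mathbb R^d;\mathbb R^p)$ has norm at most $c_0$, then $g(t)=G(t,g(t))$ has a unique solution for each $t$, and $\|g\|_{H^\tau(\mathbb R^m)}\lesssim\|G\|_{H^s}$.*

*Proof.* Choose $c_0$ so that $G$ and all $G_j=S_jG$ are $\frac12$-Lipschitz. Let $g$ and $g_j$ be the corresponding fixed points, with $G_{-1}=g_{-1}=0$. Then $g_j\to g$ uniformly. By (4), the derivatives of positive order of $2^jG_j(2^{-j}\cdot)$ are bounded uniformly in $j$. Implicit differentiation gives $\|\partial^\alpha g_j\|_\infty\lesssim2^{j(|\alpha|-1)}$ for $|\alpha|\ge1$.

Subtracting consecutive fixed point equations yields
$$g_j-g_{j-1}=(I-A_j)^{-1}(\Delta_jG)(t,g_j),\qquad A_j=\int_0^1D_zG_{j-1}\big(t,\,g_{j-1}+\lambda(g_j-g_{j-1})\big)\,d\lambda.$$
Here $\|A_j\|\le\frac12$, and the derivatives of order $\alpha$ of $(I-A_j)^{-1}$ are $O(2^{j|\alpha|})$. Bernstein's inequality in $z$ gives
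$$\sup_z|\partial^\gamma\Delta_jG(t,z)|\lesssim2^{jp/2}\|\partial^\gamma\Delta_jG(t,\cdot)\|_{L^2(\mathbb R^p)}.$$
By the chain rule and (3), $\|\partial^\alpha(g_j-g_{j-1})\|_{L^2}\lesssim c_j2^{j(|\alpha|-\tau)}$ with $\|c\|_{\ell^2}\lesssim\|G\|_{H^s}$. Lemma 2 concludes the proof. ∎

Define the distance of the manifold from a linear subspace by
$$\delta(h)=\inf_{A\in\mathbb R^{p\times m}}\|h(t)-At\|_{H^{(m+3)/2}(Q)}\in[0,\infty].$$

**Theorem 2.** *For the ReLU prior of any depth, every admissible $h$ and every $x\in\mathcal M_h$,*
$$\Gamma(x)\asymp\min\{1,\delta(h)\}.$$

*Proof.* Let $x=(t_0,h(t_0))$, $A=Dh(t_0)$ and $\tilde h(t)=h(t)-At$. Since $\tau>m/2+1$, every matrix $A'$ satisfies $\|A-A'\|\lesssim\|h-A't\|_{H^\tau(Q)}$. Hence $\|\tilde h\|_{H^\tau(Q)}\asymp\delta(h)$.

The vectors $v_j=(-A^\top e_j,e_j)$ span the normal space at $x$, and their Gram matrix lies between $I$ and $2I$. By Proposition 2,
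$$\Gamma(x)^2\asymp\sum_{j=1}^p\|\ell_{v_j}\|_{\mathcal M}^2,\qquad\text{where }\ell_{v_j}(t,h(t))=\tilde h_j(t).\tag{10}$$
The sum is $O(1)$. By Lemmas 3 and 5 it is also $O(\|\tilde h\|_{H^\tau(Q)}^2)$. This proves the upper bound.

For the lower bound, (10) and Lemma 5 provide $F\in H^s(\mathbb R^d;\mathbb R^p)$ with $\|F\|_{H^s}\lesssim\Gamma(x)$ and $F(t,h(t))=\tilde h(t)$ on $Q$. The function $G(t,z)=F(t,z+At)$ has comparable norm, and $\tilde h(t)=G(t,\tilde h(t))$ on $Q$. If $\|G\|_{H^s}>c_0$, then $\Gamma(x)\gtrsim1$. Otherwise Lemma 7 gives $\|\tilde h\|_{H^\tau(Q)}\lesssim\Gamma(x)$. ∎

**Remark 1.** The order of $\Gamma(x)$ does not depend on $x$. A ripple confined to a small part of the manifold produces an orthogonal gradient of order one at every data point, including where the manifold is exactly flat. For this kernel, no condition on a small neighbourhood of the test point can ensure cancellation.

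### C. Extension to Finite Datasets

If $k>\tau$, Lemma 1 and Theorem 2 give $\Gamma_N(x)\lesssim\|h\|_{C^k}$ for all $N$. Below this threshold, the orthogonal gradient can grow polynomially with the amount of data.

**Theorem 3.** *Consider regression with the ReLU prior. Let $1\le k<\tau$, $0<\eta\le1$, $N\ge1$, and*
$$R=\min\big\{1,\ \eta\,N^{\frac12-\frac k{m+3}}\big\}.$$
*Every $h$ with $\|h\|_{C^k}\le\eta$ satisfies $\Gamma_N(x)\lesssim R$ at all $x\in\mathcal M_h$. Some smooth $h$ with $\|h\|_{C^k}\le\eta$ satisfies $\Gamma_N(x)\gtrsim R$ at all $x\in\mathcal M_h$.*

*Proof.* We keep the notation $t_0$ and $v_j$ of the previous proof.

*Upper bound.* The bound $\Gamma_N\lesssim1$ is immediate. Let $v=v_j$, so that $|v\cdot x|\lesssim\eta$. Given the inputs, let $\mathbf K$ be their Gram matrix and $\boldsymbol\kappa=(\kappa_{x,v}(x_i))_i$. The mean square of $\langle\partial_vf(x)\rangle_{D_N}$ is then
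$$\boldsymbol\kappa^\top(\mathbf K+\sigma^2I)^{-1}\boldsymbol\kappa=\min_{F\in\mathcal H}\Big\{\|F\|_{\mathcal H}^2+\sigma^{-2}\sum_{i=1}^N|\kappa_{x,v}(x_i)-F(x_i)|^2\Big\},\tag{11}$$
by the usual formula for kernel ridge regression [22].

Take $\chi\in C_c^\infty(\mathbb R^m)$ equal to one on $Q$, and put
$$u(t)=\chi(t)\big(h_j(t)-h_j(t_0)-\nabla h_j(t_0)\cdot(t-t_0)\big),\qquad u_J=S_Ju-(S_Ju)(t_0)\,\chi.$$
The function $u$ has fixed compact support and $\|u\|_{C^k}\lesssim\eta$. Hence $\Delta_iu$ is $O(\eta2^{-ik})$ in both $L^2$ and $L^\infty$. As $u(t_0)=0$, we get
$$\|u-u_J\|_\infty\lesssim\eta2^{-Jk},\qquad\|u_J\|_{H^\tau}\lesssim\eta2^{J(\tau-k)}.$$
Let $U$ be the extension of $u_J$ from Lemma 3, which vanishes at $x$. Use $F=B(x,\cdot)U+(v\cdot x)E(x,\cdot)$ in (11). By (8) and Lemmas 5 and 6, the minimum is
$$O\big(\eta^22^{2J(\tau-k)}+N\eta^22^{-2Jk}\big).$$
Choosing $2^J\asymp N^{1/(2\tau)}$ proves the bound.

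*Lower bound.* Let $h=(a\cos(\xi\cdot t),0,\dots,0)$, where
$$|\xi|=n=n_0N^{1/(2\tau)},\qquad a=c_1\eta n^{-k}.$$
Here $n_0$ is a large constant and $c_1$ a small one, so that $\|h\|_{C^k}\le\eta$ and $an\le c_1$. Fix two smooth probability densities with disjoint supports in $Q$. Given $t_0$, let $\psi$ be the one whose support is farther from $t_0$. Define
$$T=\frac{|Q|}N\sum_{i=1}^Ny_i\,\psi(t_i)\cos(\xi\cdot t_i).$$
In $L^2(P)$, $T$ is within $O(N^{-1/2})$ of $\int f(t,h(t))\psi\cos(\xi\cdot t)\,dt$. This integral is within $O(a)$ of $\int f(t,0)\psi\cos(\xi\cdot t)\,dt$. By Lemma 5 and the trace theorem $H^s(\mathbb R^d)\to H^\tau(\mathbb R^m)$, the norm of the latter is
$$\sup_{\|F\|_{\mathcal H}\le1}\Big|\int F(t,0)\,\psi\cos(\xi\cdot t)\,dt\Big|\lesssim\|\psi\cos(\xi\cdot t)\|_{H^{-\tau}}\lesssim n^{-\tau}.$$
Thus $\|T\|_P\lesssim a+N^{-1/2}$.

Let $v=v_1$. For $x'=(t,z)$, equation (8) reads $\kappa_{x,v}(x')=Bz_1+\Phi(t,z)$, where
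$$\Phi=(v\cdot x)(E-B)-B\,\nabla h_1(t_0)\cdot t.$$
The set $\operatorname{supp}\psi\times\{|z|\le1\}$ stays a fixed distance away from $x$. On it, $B\gtrsim1$, and $\Phi$ and its first two derivatives are $O(an)$. Replace $\Phi(t,h(t))$ by $\Phi(t,0)$ and integrate that term by parts twice. We obtain
$$\mathbb E[T\,\partial_vf(x)]=\int\kappa_{x,v}(t,h(t))\,\psi\cos(\xi\cdot t)\,dt=a\int B\,\psi\cos^2(\xi\cdot t)\,dt+O(a^2n+a/n).$$
This is $\gtrsim a$ once $n_0$ is large and $c_1$ is small. Since $T$ is a function of the data, Cauchy–Schwarz gives
$$\Gamma_N(x)\gtrsim\frac a{\|T\|_P}\gtrsim\min\{1,a\sqrt N\}\asymp R.\qquad∎$$

**Remark 2.** The lower bound uses only the covariance of the prior. A network with one hidden layer has covariance $K_1$ at every width, so the bound holds for these networks at every finite width, with the same constant.

## V. Gradient-Based Attacks on the Exact Posterior

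We now show that the surviving gradient can be exploited. Let $Q=Q_+\cup Q_-$ consist of two balls, with class $y=\pm1$ on $Q_\pm$. Fix $g_0\in C_c^\infty(\mathbb R^m)$ equal to $\pm1$ on $Q_\pm$. A problem is a pair $(h,g)$, where $g(t)$ is the true latent function at $(t,h(t))$.

Suppose that $g$ is the restriction of some $F\in\mathcal H$. The large-data posterior is the prior conditioned on these latent values, that is, the limit of conditioning at a dense sequence of points. It is the GP with mean $\mu=\Pi F$ and with the covariance of $f-\langle f\rangle_{\mathcal M}$. It predicts the class $\operatorname{sgn}\mu$.

Its variance vanishes on $\mathcal M$. Hence the expected gradient of the logistic loss at $x\in\mathcal M$ is a positive multiple of $-y\nabla\mu(x)$, and FGSM with strength $\epsilon$ returns
$$\tilde x=x-\epsilon\,y\operatorname{sgn}\nabla\mu(x).$$

**Theorem 4.** *For each $k\ge1$ there is $\epsilon_0>0$ such that the following hold.*

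*(a) Let $h$ be admissible. Suppose that $g=g_0$, or that $k>\tau$ and $\|g-g_0\|_{C^k}\le1/2$. Then every input within $\ell_\infty$ distance $\epsilon_0$ of a point of $\mathcal M_h$ is assigned the class of that point.*

*(b) Let $k<\tau$, $0<\epsilon\le\epsilon_0$ and $0<\eta\le1/2$. There are smooth $h,g$ with $\|h\|_{C^k}+\|g-g_0\|_{C^k}\le\eta$ such that, at every $x\in\mathcal M_h$,*
$$y\mu(x)\ge1-\eta\qquad\text{and}\qquad y\mu(\tilde x)\le-2.$$
*Moreover, the posterior standard deviation at $\tilde x$ is $O(\epsilon)$.*

*Proof.* Take $\epsilon_0$ small enough that all perturbed inputs lie in $X$.

In (a), $\|g\|_{H^\tau(Q)}\lesssim1$, so Lemmas 3 and 5 give $\|\mu\|_{\mathcal H}\lesssim1$. By (9), $\mu$ has bounded Lipschitz constant. Since $y\mu\ge1/2$ on $\mathcal M_h$, the claim follows.

For (b), take $h$ from Theorem 1(a), with a small $\eta'$ in place of $\eta$. Put
$$F(t,z)=g_0(t)+\frac{4z_1}\epsilon,\qquad g=g_0+\frac{4h_1}\epsilon.$$
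Then $\|\mu\|_{\mathcal H}\le\|F\|_{\mathcal H}\lesssim1/\epsilon$. For $v=(0,e_1)$, inequality (5) gives $\|\kappa_{x,v}-\Pi\kappa_{x,v}\|_{\mathcal H}\le\eta'$. Consequently,
$$\partial_v\mu(x)=(F,\Pi\kappa_{x,v})_{\mathcal H}\ge\partial_vF(x)-\eta'\|F\|_{\mathcal H}\ge\frac{4-C\eta'}\epsilon.$$
Taylor's formula and (9) now yield
$$y\mu(\tilde x)\le y\mu(x)-\epsilon\,|\nabla\mu(x)|_1+C\epsilon^{1/2}\le1+\frac{4\eta'}\epsilon-4+C\eta'+C\epsilon^{1/2}.\tag{12}$$
Choose $\epsilon_0$ with $C\epsilon_0^{1/2}\le1/2$, and then $\eta'$ small in terms of $\epsilon$ and $\eta$. This gives the norm bound and both inequalities. Finally, $f(x)$ is known under the posterior, so the standard deviation at $\tilde x$ is at most $\|f(\tilde x)-f(x)\|_P\lesssim\epsilon$. ∎

**Remark 3.** The attack does not depend on conditioning on one exceptional latent function. The process $\langle f(\cdot)\rangle_{\mathcal M}$ is a centred Gaussian element of $C^1(X)$ with Cameron–Martin space $\Pi\mathcal H$. Its support is the closure of that space [21], and so contains $\mu$. A small $C^1$ change of $\mu$ adds only a small error to (12). The attack therefore succeeds at every data point for a set of latent functions of positive prior probability. By Lemma 1, for almost all of these the large-data posterior is the limit of the posteriors given binary labels.

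## VI. Consequences and Limitations of our Results

The theorems of [3] concern exact subspaces, and our results do not contradict them. They describe how far the conclusion of those theorems extends.

- The flatness required grows with the dimension of the data. For ReLU networks and $m=13$, the manifold must be close to a subspace in eight derivatives. For curves, two derivatives suffice.
- Changing the prior cannot bring the threshold below $m/2+1$, and smoother priors raise it. A prior may still have small orthogonal gradients to begin with, but in the worst case it gains nothing from averaging.
- More data weaken the protection. For $m\ge2$, over manifolds within $\eta$ of a subspace in $C^2$, the worst-case orthogonal gradient of the ReLU posterior reaches order one at $N\asymp\eta^{-2(m+3)/(m-1)}$.
- The adversarial examples of Theorem 4 have small posterior variance, so epistemic uncertainty gives little warning of them.
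- A nonzero orthogonal gradient does not by itself imply vulnerability. Theorem 4(a) shows that the attack needs a small perturbation of the target as well.
- Our constants depend on the ambient dimension and the depth, and we have not tracked this dependence. The examples are constructed, and we make no claim about the value of $\delta(h)$ for natural data.

## VII. Conclusions

Bayesian averaging cancels orthogonal gradients only to the extent that the data leave them undetermined. We have shown that perturbations of a subspace that are arbitrarily small in $m/2+1$ derivatives can determine them completely, under any differentiable prior. For infinitely-wide ReLU networks, the gradient that survives averaging is measured, up to constants, by the $H^{(m+3)/2}$ distance of the data from a linear subspace. Any extension of the cancellation guarantee for these networks must therefore assume that this distance is small.
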